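# The Limits of Debiasing Social Wisdom When Conformities Are Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

People who hear one another report opinions that differ from the ones they started with. Das, Gollapudi, Panigrahy and Salek showed how to estimate the average innate opinion of a Friedkin–Johnsen crowd from a small sample, provided that each person's conformity parameter is known. We determine how far this proviso can be removed.

Fix $k\ge2$ and let each of $n$ people listen to $k$ random others, as in their surveys. The pollster sees the network and all equilibrium opinions, but no conformity parameter. If the parameters have harmonic mean at least $h\le 1/2$, the minimax error for large $n$ is $\min\{1,1/(h\log^2 n)\}$, up to a factor $O(\log\log n)$. If all of them are at least $a\le1/2$, it is $n^{-\Theta(\sqrt a)}$, up to the same factor.

We also construct a random network of closed panels and listeners, still with $k$ neighbors per person, that achieves error $\tilde O(n^{-1/(k+3)})$ for arbitrary positive parameters. No design with at least $k$ neighbors per person achieves $o(n^{-1/(k+1)})$ on that class.

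**Keywords:** Wisdom of crowds, Opinion formation, Minimax lower bounds, Survey design

## 1. INTRODUCTION

The average of many independent judgments is often accurate, and social influence can destroy this accuracy [11]. Das, Gollapudi, Panigrahy and Salek [3] proposed undoing the influence after the fact. In the Friedkin–Johnsen model [4], person $i$ gives weight $\alpha_i$ to her innate opinion and weight $1-\alpha_i$ to the opinions that her neighbors express. The average innate opinion is then a linear function of the equilibrium opinions, and it can be estimated by importance sampling. Accuracy $\epsilon$ costs a number of samples polynomial in $1/\epsilon$ and $1/h$, where $h$ is the harmonic mean of the $\alpha_i$.

This method needs the $\alpha_i$, which are no easier to observe than the innate opinions. The experiments in [3] compute them from answers recorded before the interaction, and the authors suggest that missing or noisy values can be tolerated. We ask what can be done when the values are missing altogether.

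On a fixed network of bounded degree, a constant error is unavoidable: a firm moderate looks exactly like a yielding extremist. However, two of the surveys in [3] have a feature that the analysis there does not use. Each participant was shown five *randomly chosen* others. Similar people therefore meet different pressures, and the crowd's response might reveal its innate opinions. We show that it does, but only in an exponentially large crowd. We also show that a different random assignment removes the exponential cost.

### Contributions

Throughout, $k\ge2$ is fixed, $n$ is large, and opinions lie in $[0,1]$. The innate opinions and conformities are fixed before the network is drawn, and they may be related in any way. The pollster sees the network and the exact equilibrium opinion of every person.

- **Lower bounds (Section 4).** With $k$ random neighbors and harmonic mean at least $h\le1/2$, every estimator has worst-case error
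$$\Omega\Big(\min\Big\{1,\frac1{h\log^2n\,\log\log n}\Big\}\Big).$$
If all $\alpha_i\ge a$, where $a\le1/2$, the error is $\Omega(n^{-O(\sqrt a)}/\log\log n)$. Under the harmonic mean assumption, every design that uses connected undirected networks of degree at most $k$ has error $\Omega(\min\{1,1/(h\log^4n)\})$.

- **A nearly matching estimator (Section 5).** With $k$ random neighbors, a linear program achieves errors $O(1/(h\log^2n))$ and $O(n^{-\Omega(\sqrt a)})$ in the two cases. In the first case, the crowd size needed for a small error $\epsilon$ is thus $\exp(\tilde\Theta(1/\sqrt{h\epsilon}))$.

- **A better survey (Section 6).** Another assignment of $k$ neighbors per person achieves error $\tilde O(n^{-1/(k+3)})$, assuming only that every $\alpha_i$ is positive. Under that assumption, no assignment of at least $k$ neighbors per person has an exponent better than $1/(k+1)$.

## 2. RELATED WORK

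Our estimation problem and the random assignment of neighbors come from Das et al. [3]. Neumann, Dong and Peng [14] give sublinear algorithms for recovering innate opinions from expressed ones. In their model the observed edge weights determine the conformities. Jadbabaie, Makur, Mossel and Salhab [9] infer hidden binary opinions in a different model, using a long history and a known common honesty parameter. We are not aware of earlier minimax rates for the average innate opinion when individual conformities are unknown.

Our problem is related to regression with random coefficients. Beran and Millar [1] introduced the minimum distance approach that we use. Gaillac and Gautier [5] obtain minimax rates for the density of the coefficients when the regressor has a density bounded below on an interval. It is also known that $m+1$ regressor values identify the moments of order at most $m$ [8], and that $m+1$ projections determine a planar measure with $m$ atoms [15]. Masten [13] studies identification in simultaneous equations with random coefficients, and Hayes and Levin [7] prove minimax bounds for the common coefficients of the linear-in-means model.

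Two features separate our setting from this work. Our target is the mean of a ratio whose denominator $\alpha_i$ may be close to zero. Moreover, our regressor, the neighbors' average opinion, is generated by the unknown crowd itself. A lower bound is not free to choose its distribution, and an upper bound cannot assume that it has a density or many values.

The lower bound uses priors with matching moments, following [10, 2]. Wu and Yang [17] applied this method to the function $1/x$, as we do. The new step is to carry the construction through the equilibrium of a network. The estimator of Section 6 reduces the problem to threshold observations, known in statistics as current status data [6].

## 3. OPINION MODEL

A *crowd* consists of $n$ individuals. Individual $i$ has a *type* $\tau_i=(\alpha_i,s_i)\in(0,1]\times[0,1]$, made up of her conformity parameter and her innate opinion. A *network* $G$ gives her a nonempty set $N(i)\subseteq[n]\setminus\{i\}$ of neighbors to whom she listens. Let $W_{ij}=1/|N(i)|$ for $j\in N(i)$, and $W_{ij}=0$ otherwise. The expressed opinions are the unique solution of

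$$Y_i=\alpha_is_i+(1-\alpha_i)X_i,\qquad X=WY. \tag{1}$$

Equivalently, consider a walk that stops at its current vertex $j$ with probability $\alpha_j$ and otherwise moves according to $W$. Then $Y_i$ is the expected innate opinion at the vertex where the walk from $i$ stops.

A *design* $\mathcal D$ is a distribution over networks that does not depend on the crowd. In the design $\mathcal R_k$, the sets $N(i)$ are independent uniform $k$-subsets of $[n]\setminus\{i\}$. The pollster sees $(G,Y)$ and wants $\bar s=\frac1n\sum_is_i$. For a class $\mathcal C$ of crowds, define

$$\operatorname{Err}(\mathcal D,\mathcal C)=\inf_{\hat s}\ \sup_{\mathcal C}\ \mathbb E\,|\hat s(G,Y)-\bar s|,$$

where the estimator may be randomized. We use three classes:

- $\mathcal A$ contains all crowds.
- $\mathcal H_h$ contains the crowds with $\frac1n\sum_i1/\alpha_i\le1/h$.
- $\mathcal F_a$ contains the crowds with $\min_i\alpha_i\ge a$.

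The positive constants $c,C$ depend only on $k\ge 2$ and may change from line to line. We always assume $n\ge n_0(k)$. Logarithms are natural.

If the conformities were known, the error would be zero, since $s_i=X_i+(Y_i-X_i)/\alpha_i$. Without them, randomization is necessary.

**Fact 1** *Fix a network with all $|N(i)|\le k$, and let $0<\eta\le1/2$. There are two crowds in $\mathcal F_\eta$ with the same $Y$, whose conformities differ by at most $\eta$ and whose values of $\bar s$ differ by at least $1/(4k+2)$.*

*Proof.* By Turán's theorem, some set of at least $n/(2k+1)$ vertices spans no arc. Give its members type $(\eta,1)$ in one crowd and $(2\eta,1/2)$ in the other. Give everyone else type $(1,0)$. In both crowds, $Y$ equals $\eta$ on the set and $0$ elsewhere. ∎

In particular, knowing the conformities to additive accuracy $\eta$ does not by itself guarantee bias $O(\eta)$. The robustness statement in [3, Remark 8] therefore needs a further assumption.

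## 4. LOWER BOUNDS FOR THE AVERAGE INNATE OPINION

Our hard crowds consist of stubborn moderates and a random minority with small $\alpha_i$. Members of the minority hear little but moderate opinions, so they are exposed to only a narrow range of values $X_i$. We show that such exposure cannot distinguish two conformity distributions whose first $O(\log n)$ moments agree.

### 4.1 Two Indistinguishable Crowds

**Lemma 2** *Let $0<a\le b/4$ and let $J\ge1$ be an integer. There are distributions $\pi_0,\pi_1$ on $[a,b]$ with equal moments up to order $J$ such that*
$$\int\frac a\alpha\,d(\pi_0-\pi_1)\ge\frac34e^{-3J\sqrt{a/b}}.$$

*Proof.* By a formula of Chebyshev [16, §2.11], the error of best uniform approximation of $1/\alpha$ on $[a,b]$ by polynomials of degree at most $J$ is
$$E=\frac{b-a}{2ab}\Big(\frac{1-t}{1+t}\Big)^J,\qquad t=\sqrt{a/b}.$$
By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm 2 annihilates these polynomials and integrates $1/\alpha$ to $2E$. It annihilates constants, so its positive and negative parts are probability measures. Finally, $(1-t)/(1+t)\ge e^{-3t}$ for $0\le t\le1/2$. ∎

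Let $O$ contain each individual independently with probability $p$, independently of $G$. Let $W_O$ be the submatrix of $W$ on $O\times O$, and put $\Gamma=\sum_{\ell\ge0}W_O^\ell$. Thus $\Gamma_{ij}$ is the expected number of visits to $j$ by an unstopped walk from $i$ before it leaves $O$.

For $L_1,L_2\in[1,\infty)$, call $(G,O)$ *good* if every row of $\Gamma$ has $\ell_1$ norm at most $L_1$ and $\ell_2$ norm at most $L_2$. Call a design *$(p,L_1,L_2)$-leaky* if $(G,O)$ is good with probability at least $0.9$.

**Lemma 3** *Let $\mathcal D$ be $(p,L_1,L_2)$-leaky and let $0<\gamma\le1$. Put*
$$J=\lceil2\log n\rceil,\qquad \Xi=\gamma L_1+3L_2,\qquad b=\frac1{15\,\Xi}.$$
*Let $0<a\le b/4$, and suppose that*
$$\Delta:=\tfrac3{16}\,p\gamma\, e^{-3J\sqrt{a/b}}\ \ge\ 10\sqrt{p/n}.$$
*If $\mathcal C$ contains every crowd in $\mathcal F_a$ with at most $25pn$ conformities different from 1, then $\operatorname{Err}(\mathcal D,\mathcal C)\ge\Delta/13$.*

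*Proof.* **The priors.** We define two random crowds, indexed by $\sigma\in\{0,1\}$. Individuals outside $O$ have type $(1,1/2)$. For each $i\in O$, independently draw $\alpha_i\sim\pi_\sigma$ and an average $Z_i$ of $2J$ independent uniform variables on $[-1,1]$. Set
$$A_i=\gamma+Z_i,\qquad s_i=\frac12+\frac{a}{4\alpha_i}A_i.$$
Since $|A_i|\le2$, we have $s_i\in[0,1]$.

The density $\kappa$ of $A_i$ is a convolution of $2J$ uniform densities, each on an interval of length $1/J$. The distributional derivative of each factor has total variation norm $2J$. Differentiating $j$ different factors gives
$$\|\kappa^{(j)}\|_1\le(2J)^j\qquad(0\le j\le J). \tag{2}$$

Subtract $1/2$ from all expressed opinions and divide them by $a/4$. They then vanish outside $O$, and on $O$ they satisfy
$$Y_i=A_i+(1-\alpha_i)X_i,\qquad X=W_OY.$$

**Changing one individual.** Fix a good pair $(G,O)$. We change the law of $\alpha_i$ from $\pi_0$ to $\pi_1$ for one $i\in O$ at a time, conditioning on all the other types.

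Let $B$ be the diagonal matrix with $B_{ii}=1$ and $B_{jj}=1-\alpha_j$ for $j\ne i$. Put $\Gamma'=\sum_{\ell\ge0}(BW_O)^\ell$, so that $0\le\Gamma'\le\Gamma$ entrywise. With $D=Y_i-X_i$, the equilibrium equations give
$$Y=\Gamma'\Big(D\,\mathbf e_i+\sum_{j\ne i}A_j\mathbf e_j\Big).$$
Hence the type of $i$ affects the data only through $D$. Moreover, $X_i=\xi_0+\xi_1D$, where
$$\xi_0=\sum_{j\ne i}\Gamma'_{ij}A_j,\qquad \xi_1=\Gamma'_{ii}-1\in[0,L_2].$$

The $Z_j$ are independent of $\Gamma'$. Hoeffding's inequality, applied to the underlying uniform variables, shows that $|\sum_{j\ne i}\Gamma'_{ij}Z_j|\le L_2$ except with probability $2e^{-J}$. Assume this bound, so that $|\xi_0|\le\gamma L_1+L_2$.

Since $A_i=D+\alpha_iX_i$, the density of $D$ given $\alpha_i=\alpha$ is
$$f_\alpha(z)=(1+\alpha\xi_1)\,\kappa(A),\qquad\text{where } \xi=\xi_0+\xi_1z,\quad A=z+\alpha\xi.$$
We have $(1+\alpha\xi_1)\xi=\xi_0+\xi_1A$. Therefore $|\xi|\le\Xi$ whenever $A$ lies in the support of $\kappa$. Differentiating in $\alpha$,
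$$\partial_\alpha^Jf_\alpha=(1+\alpha\xi_1)\,\xi^J\kappa^{(J)}(A)+J\xi_1\,\xi^{J-1}\kappa^{(J-1)}(A).$$
Using (2) and $dA=(1+\alpha\xi_1)\,dz$, we get $\|\partial_\alpha^Jf_\alpha\|_1\le2(2J\Xi)^J$ for all $\alpha\ge0$.

Expand $f_\alpha$ at $\alpha=0$ to order $J-1$. For $\alpha\le b$, the remainder has $L^1$ norm at most
$$\frac{2(2Jb\,\Xi)^J}{J!}\le2(2e/15)^J\le2e^{-J}.$$
The Taylor polynomial has the same average under $\pi_0$ and $\pi_1$. So the two conditional laws of $D$ are within total variation distance $2e^{-J}$.

Including the exceptional event, each change costs at most $4e^{-J}$. The two laws of $(G,Y)$ are consequently within distance $0.1+4ne^{-J}\le0.2$.

**Separating the averages.** Under prior $\sigma$,
$$\mathbb E\,\bar s=\frac12+\frac{p\gamma}4\int\frac a\alpha\,d\pi_\sigma,\qquad \operatorname{Var}\bar s\le\frac p{4n}.$$
The two expectations differ by at least $\Delta$. By Chebyshev's inequality, $\bar s$ is within $\Delta/4$ of its expectation except with probability $0.04$. By Markov's inequality for $|O|$, the crowd lies in $\mathcal C$ except with probability $0.04$.

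Suppose that an estimator has expected error at most $\varepsilon$ on $\mathcal C$. Guess $\sigma$ by choosing the expectation closest to its output. Under each prior this guess fails with probability at most $0.08+4\varepsilon/\Delta$. The two failure probabilities sum to at least $0.8$, so $\varepsilon\ge0.08\,\Delta$. ∎

### 4.2 Applying the Construction to Networks

**Lemma 4** *Let $p\le1/(10k)$.*

*(a) The design $\mathcal R_k$ is $(p,\,C\log\log n,\,2)$-leaky.*

*(b) Every design supported on connected undirected networks of maximum degree at most $k$ is $(p,\,C\log^2n,\,C\log^2n)$-leaky.*

*(c) Every design with all $|N(i)|\ge k$ is $((10n)^{-1/(k+1)},L,L)$-leaky for some finite $L$ depending on $n$.*

*Proof.* For (a) and (b), put $m=\lceil2\log n\rceil$. Let $S_i$ be the set of vertices reachable from $i\in O$ inside $O$. Explore it breadth first, revealing membership in $O$ as vertices are met. If $|S_i|>m$, then $m$ of the first at most $km$ vertices tested belong to $O$. This has probability at most
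$$\binom{km}mp^m\le(ekp)^m\le n^{-2}.$$
So all $|S_i|\le m$, except with probability $1/n$.

(a) Reveal the arcs during the exploration as well. Each of the first $km$ arcs ends at a previously seen vertex with conditional probability at most $(km+1)/(n-k)$. The probability that this happens twice in the exploration from some $i$ is $O(\log^4n/n)$. The expected number of directed cycles inside $O$ is at most $\sum_{\ell\ge2}(kp)^\ell\le1/90$.

Thus, with probability at least $0.9$, each $S_i$ has at most $m$ vertices, contains no directed cycle, and spans a tree directed away from $i$ plus at most one arc. There are then at most two walks inside $O$ from $i$ to any given vertex. At most $\min\{k^\ell,2m\}$ of the walks from $i$ have length $\ell$, and each of these has weight $k^{-\ell}$. Therefore
$$\sum_j\Gamma_{ij}\le\sum_{\ell\ge0}\min\{1,2mk^{-\ell}\}\le\log_2(2m)+3,\qquad \sum_j\Gamma_{ij}^2\le2\sum_{\ell\ge0}k^{-\ell}\le4.$$

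(b) We have $\Gamma_{ij}\le\Gamma_{jj}$. Also, $\Gamma_{jj}$ equals the degree of $j$ times the effective resistance between $j$ and $[n]\setminus O$ [12, Chapter 2]. Since $G$ is connected and $|S_j|\le m<n$, a path of length at most $m$ joins $j$ to $[n]\setminus O$. Hence $\Gamma_{ij}\le km$, and every row sum is at most $km^2$.

(c) A strongly connected component with no outgoing arc has at least $k+1$ vertices. With the stated inclusion probability, some such component lies inside $O$ with probability at most $n/(10n)=0.1$. Otherwise every vertex can reach $[n]\setminus O$, so $\Gamma$ is finite. There are only finitely many pairs $(G,O)$. ∎

**Theorem 5** *Let $0<h\le1/2$ and $0<a\le1/2$.*

*(a) With $k$ random neighbors,*
$$\operatorname{Err}(\mathcal R_k,\mathcal H_h)\ge c\min\Big\{1,\frac1{h\log^2n\,\log\log n}\Big\},\qquad \operatorname{Err}(\mathcal R_k,\mathcal F_a)\ge\frac{c\,n^{-C\sqrt a}}{\log\log n}.$$

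*(b) Every design $\mathcal D$ supported on connected undirected networks of maximum degree at most $k$ satisfies*
$$\operatorname{Err}(\mathcal D,\mathcal H_h)\ge c\min\Big\{1,\frac1{h\log^4n}\Big\}.$$

*(c) Every design $\mathcal D$ with all $|N(i)|\ge k$ satisfies $\operatorname{Err}(\mathcal D,\mathcal A)\ge c\,n^{-1/(k+1)}$.*

*Proof.* For the two bounds on $\mathcal H_h$, apply Lemma 3 with $\gamma=1$, with $a'=b/J^2$ in place of $a$, and with
$$p=\min\Big\{\frac1{10k},\frac{a'}{50h}\Big\}.$$
The crowds required by that lemma satisfy $\frac1n\sum_i1/\alpha_i\le1+25p/a'\le1/h$. We have $\Delta=\frac3{16}e^{-3}p$. Lemma 4 gives $a'\ge c/(\log^2n\log\log n)$ in case (a) and $a'\ge c/\log^4n$ in case (b). In particular $pn\to\infty$ uniformly in $h$, so $\Delta\ge10\sqrt{p/n}$. Both bounds follow.

Part (c) follows from the same choice of $\gamma$ and $a'$, with $p=(10n)^{-1/(k+1)}$.

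For $\mathcal F_a$, take $p=1/(10k)$ and $\gamma=1/L_1$. Then $b=1/105$ and
$$\Delta\ge\frac{c\,n^{-93\sqrt a}}{\log\log n}.$$
The hypotheses of Lemma 3 hold when $a\le10^{-5}$.

For $10^{-5}<a\le1/2$, give one person type $(1/2,1)$ or $(1,1/2)$, and give everyone else type $(1,0)$. The two crowds produce the same opinions on every network. So the error is at least $1/(4n)$, which suffices after increasing $C$. ∎

## 5. ESTIMATING THE AVERAGE INNATE OPINION

We now show that Theorem 5(a) is nearly tight. Regard a type $\tau=(\alpha,s)\in[0,1]^2$ as the map $\tau(x)=\alpha s+(1-\alpha)x$. We use the following distributions:

- $\mu$ is the empirical distribution of the types.
- $\lambda$ is the empirical distribution of the $Y_i$.
- $\nu$ is the law of the average of $k$ independent draws from $\lambda$.
- $\hat P$ is the empirical distribution of the pairs $(X_i,Y_i)$.
- For a distribution $\mu'$ on types, $P_{\mu'}$ is the law of $(x,\tau(x))$ when $x\sim\nu$ and $\tau\sim\mu'$ are independent.

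The pollster knows $\lambda$, $\nu$ and $\hat P$. Write $d$ for the Wasserstein distance, that is, the largest difference between the integrals of a 1-Lipschitz function. We use the $\ell_1$ metric in the plane. Put
$$\theta=1/\big\lfloor n^{1/(96(k+2)^3)}\big\rfloor,\qquad r=\theta^4,\qquad \delta=r^{(k+2)^3}\ge n^{-1/24}.$$
For an integer $J\ge1$, call a polynomial $Q$ *$J$-admissible* if $\deg Q\le J$, $Q(0)=1$, and $|Q|\le1$ on $[0,1]$.

---
**Algorithm 1** BLINDDEBIAS$(Q)$

1. Among distributions $\mu'$ on $\{0,\frac1n,\dots,1\}^2$, find one that minimizes $d(\hat P,P_{\mu'})$.
2. Choose $x_0\in[0,1]$ with $\lambda([x_0-r,x_0+r])\ge r$.
3. Output $\hat s=x_0+\int(s-x_0)(1-Q(\alpha))\,d\mu'$, clipped to $[0,1]$.

---

Step 1 is a linear program of size $n^{O(k)}$, and the point in Step 2 exists by pigeonhole. We first show that the true distribution fits the data, despite the feedback in (1). Write $\bar\alpha=\frac1n\sum_i\alpha_i$.

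**Lemma 6** *Under $\mathcal R_k$, every crowd satisfies $\mathbb E\,d(\hat P,P_\mu)\le Cn^{-1/12}/\bar\alpha$.*

*Proof.* Let $f:[0,1]^2\to[0,1]$ be $M$-Lipschitz. The functions $f_i(x)=f(x,\tau_i(x))$ are $2M$-Lipschitz, and
$$\int f\,d(\hat P-P_\mu)=\frac1n\sum_i\Big(f_i(X_i)-\int f_i\,d\nu\Big).$$

Partition $[n]$ into fixed blocks of size between $\sqrt n/2$ and $2\sqrt n$. For a block $I$, define $Y^I,X^I,\nu^I$ by resetting $\alpha_i$ to 1 for $i\in I$. Let $\beta^I_j$ be the probability that the stopped walk from $j$ visits $I$, and let $\beta^I$ be its average over $j$. Then $|Y_j-Y_j^I|\le\beta^I_j$, and so $d(\nu,\nu^I)\le\beta^I$.

Condition on the neighbor sets of the individuals outside $I$. This fixes $Y^I$ and all the $\beta^I_j$. The variables $X_i^I$, $i\in I$, are now independent, and the law of each is within total variation distance $k^2/n$ of $\nu^I$. Also, for $i\in I$, the conditional expectation of $|X_i-X^I_i|$ is at most $2\beta^I$. Consequently,
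$$\mathbb E\Big|\sum_{i\in I}\Big(f_i(X_i)-\int f_i\,d\nu\Big)\Big|\le\sqrt{|I|}+|I|\Big(\frac{k^2}n+6M\,\mathbb E\beta^I\Big).$$

The sum $\sum_I\mathbb E\beta^I$ is at most the expected number of distinct vertices visited by the stopped walk from a uniform start. List the vertices in the order in which the *unstopped* walk first visits them, and append the unvisited ones in random order. Since $\mathcal R_k$ is invariant under relabeling, this list $v_1,\dots,v_n$ is a uniform permutation.

To visit more than $\ell$ vertices, the stopped walk must survive its first visits to $v_1,\dots,v_\ell$. By Maclaurin's inequality, this has probability at most
$$\mathbb E\prod_{j\le\ell}(1-\alpha_{v_j})\le(1-\bar\alpha)^\ell.$$
Hence $\sum_I\mathbb E\beta^I\le1/\bar\alpha$. Summing over the blocks gives
$$\mathbb E\Big|\int f\,d(\hat P-P_\mu)\Big|\le C\big(n^{-1/4}+Mn^{-1/2}/\bar\alpha\big).$$

A 1-Lipschitz function vanishing at the origin is within $2/M$ of its bilinear interpolant on a grid of mesh $1/M$. The interpolant is a combination of $(M+1)^2$ fixed functions $f$ as above, with coefficients bounded by 2. Taking $M=\lceil n^{1/12}\rceil$ proves the lemma. ∎

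The data reveal the law of $\tau(x)$ only at points $x$ where $\nu$ has mass, and there may be few such points. The following observation overcomes this. If the opinions take $j+1$ values, the types lie on a $(j+1)\times(j+1)$ grid. On that grid, every function agrees with a polynomial of total degree at most $2j$. Sums of two opinions take at least $2j+1$ values, which is exactly enough to determine the integrals of such polynomials.

The next lemma is a stable version of this count. For a polynomial, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients.

**Lemma 7** *Let $K\subset[-2,2]$ be finite and nonempty, and put $K'=(K+K)/k$. Let $F(u,v)$ be a polynomial of total degree at most $J$, where $J\ge1$. There are points $z_l\in K'$ and univariate polynomials $\phi_l$ of degree at most $2J$ with $\sum_l\|\phi_l\|\le C^J\theta^{-2}\|F\|$, such that*
$$R(u,v)=\sum_l\phi_l\big(u+z_l(v-u)\big)$$
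*satisfies $|F-R|\le C^J\theta\|F\|$ on $K\times K$.*

*Proof.* For a finite set $S\subset[-2,2]$, let $t_j(S)$ be the minimum of $\max_S|q|$ over monic polynomials $q$ of degree $j$.

Suppose that $t_j(S)>0$. Choose Fekete points $y_0,\dots,y_j\in S$, that is, points maximizing the absolute value of the Vandermonde determinant. By maximality, their Lagrange polynomials $E_l$ satisfy $|E_l|\le1$ on $S$. If $w_l$ is the leading coefficient of $E_l$, it follows that
$$|w_l|\le1/t_j(S),\qquad\|E_l\|\le3^j/t_j(S). \tag{3}$$
The functional $f\mapsto\sum_lw_lf(y_l)$ vanishes on $1,y,\dots,y^{j-1}$ and equals 1 on $y^j$.

Let $j\le J$ be the largest index with $t_j(K)\ge\theta$. It exists because $t_0(K)=1$. For a monic $q$ of degree $2j$, apply the functional for $K$ to both variables of $q((y+y')/k)$. Only the monomial $y^j(y')^j$ survives, so the result is $\binom{2j}jk^{-2j}$. By (3),
$$t_{2j}(K')\ge\frac{\theta^2}{k^{2j}(j+1)^2}. \tag{4}$$

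If $j=J$, take $R=F$. Otherwise some monic $q$ of degree $j+1$ satisfies $|q|<\theta$ on $K$. We may assume that its roots lie in $[-2,2]$, because projecting the roots onto this interval does not increase $|q|$ on $K$.

For $m\le J$, divide $y^m$ by $q$ and call the remainder $R_m$. The coefficients of the quotient are complete homogeneous symmetric polynomials in the roots, so they are at most $4^J$ in absolute value. Thus $\|R_m\|\le C^J$, and $|y^m-R_m(y)|\le C^J\theta$ on $K$. Define $R$ by replacing every monomial $u^mv^{m'}$ of $F$ with $R_m(u)R_{m'}(v)$.

In both cases, $R$ has total degree at most $2j$, satisfies $\|R\|\le C^J\|F\|$, and approximates $F$ as required. It remains to write $R$ in the stated form.

Since $k\ge2$, we have $K'\subset[-2,2]$. Take Fekete points $z_0,\dots,z_{2j}$ of $K'$, with Lagrange polynomials $E_l$. For $m\le2j$, interpolation in $z$ gives
$$(u+z(v-u))^m=\sum_lE_l(z)\,(u+z_l(v-u))^m.$$
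Comparing the coefficients of $z^i$ expresses $u^{m-i}(v-u)^i$ in the stated form. By (3) and (4), the coefficients used have absolute sum at most $C^J\theta^{-2}$. Expanding $R$ in the variables $u$ and $v-u$ completes the proof. ∎

**Lemma 8** *Suppose that $d(\hat P,P_\mu)\le\delta$ and $d(P_\mu,P_{\mu'})\le3\delta$. Let $x_0$ be as in Algorithm 1, let $Q$ be $J$-admissible, and put $\Psi(\tau)=(s-x_0)(1-Q(\alpha))$. Then*
$$\Big|\int\Psi\,d(\mu-\mu')\Big|\le C^J\theta.$$

*Proof.* Partition $[0,1]^2$ into $r^{-2}$ squares of side $r$. Let $T$ consist of the types in the support of $\mu$ whose square has $\mu$-mass at least $r^3$. Then $\mu(T)\ge1-r$.

**Points where the two distributions agree.** Say that $x\in[0,1]$ has *level $\ell$* for a measure if that measure gives mass at least $r^\ell$ to $[x-\ell r,x+\ell r]$. A point of level $\ell$ also has every larger level. Write $\mu_x$ and $\mu'_x$ for the laws of $\tau(x)$ under $\mu$ and $\mu'$. For $1\le\ell\le(k+2)^3-5$, three rules hold.

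1. An average of $k$ points of level $\ell$ for $\lambda$ has level $k\ell$ for $\nu$.
2. If $x$ has level $\ell$ for $\nu$ and $\tau\in T$, then $\tau(x)$ has level $\ell+4$ for $\lambda$.
3. If $x$ has level $\ell$ for $\nu$, then $d(\mu_x,\mu'_x)\le Cr$.

Rule 1 follows from the definition of $\nu$.

For Rule 2, the second marginal of $P_\mu$ puts mass at least $r^{\ell+3}$ within $(\ell+2)r$ of $\tau(x)$. The second marginal of $\hat P$ is $\lambda$. So $\lambda$ puts mass at least $r^{\ell+3}-\delta/r\ge r^{\ell+4}$ within $(\ell+3)r$ of $\tau(x)$.

For Rule 3, let $\psi$ be the piecewise linear cutoff that equals 1 within $\ell r$ of $x$ and vanishes beyond $(\ell+1)r$. Let $g$ be 1-Lipschitz with $|g|\le1$. Testing $P_\mu-P_{\mu'}$ against the $(1/r)$-Lipschitz function $\psi(x')g(y)$ gives
$$\Big|\int\psi(x')\Big(\int g\,d(\mu_{x'}-\mu'_{x'})\Big)\,d\nu(x')\Big|\le3\delta/r.$$
The inner integral is 2-Lipschitz in $x'$, and $\int\psi\,d\nu\ge r^\ell$. Its absolute value at $x$ is therefore at most $3\delta r^{-\ell-1}+2(\ell+1)r\le Cr$.

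Now choose $\tau^*\in T$ to maximize $|\tau^*(x_0)-x_0|$. Put $x_1=\tau^*(x_0)$ and $\rho=x_1-x_0$, and let
$$S=\{\tau(x_0),\tau(x_1):\tau\in T\}.$$
The point $x_0$ has level 1 for $\lambda$ and level $k$ for $\nu$. So $x_1$ has level $k+4$ for $\lambda$ and level $k(k+4)$ for $\nu$. All points of $S$ then have level $(k+2)^2$ for $\lambda$. Rules 1 and 3 give
$$d(\mu_x,\mu'_x)\le Cr\quad\text{for } x\in\{x_0,x_1\}\cup\Big\{\frac{y+y'+(k-2)x_0}k:\ y,y'\in S\Big\}. \tag{5}$$

**Rescaling.** Put $U(\alpha)=(1-Q(\alpha))/\alpha$. This is a polynomial of degree less than $J$. Expanding $Q$ in the Chebyshev polynomials of $[0,1]$ shows that $\|U\|\le C^J$. We have
$$\Psi(\tau)=(\tau(x_0)-x_0)\,U(\alpha).$$
If $|\rho|<\theta$, then $|\tau(x_0)-x_0|$ has mean at most $\theta+r$ under $\mu$. By (5), its mean under $\mu'$ is at most $\theta+Cr$, and the lemma follows.

Assume therefore that $|\rho|\ge\theta$, and define
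$$u=\frac{\tau(x_0)-x_0}\rho,\qquad v=\frac{\tau(x_1)-x_0}\rho.$$
Then $v-u=1-\alpha\in[0,1]$, and
$$u+z(v-u)=\frac{\tau(x_0+\rho z)-x_0}\rho. \tag{6}$$
Also $\Psi=\rho F(u,v)$, where $F=u\,U(1-v+u)$ has degree at most $J$ and $\|F\|\le C^J$.

By the choice of $\tau^*$, the set $K=(S-x_0)/\rho$ lies in $[-1,2]$. Apply Lemma 7 to $F$ and $K$. Every resulting point $x_0+\rho z_l$ is covered by (5).

**Comparing the integrals.** Let $\tilde\phi_l$ equal $\phi_l$ on $[-5,5]$, extended continuously by constants outside that interval. Put
$$\Phi(\tau)=\rho\sum_l\tilde\phi_l\big(u+z_l(v-u)\big).$$
By (5) and (6),
$$\Big|\int\Phi\,d(\mu-\mu')\Big|\le C^J\theta^{-2}r. \tag{7}$$

Let $\omega(\tau)=\operatorname{dist}(u,K)+\operatorname{dist}(v,K)$. We claim that every type satisfies
$$|\Psi-\Phi|\le C^J(\theta+\theta^{-2}\omega). \tag{8}$$
If $|u|\le3$, all arguments of the $\tilde\phi_l$ lie in $[-5,5]$, so $\Phi=\rho R$. The polynomial $F-R$ is bounded by $C^J\theta$ on $K\times K$ and is $C^J\theta^{-2}$-Lipschitz on $[-4,4]^2$, which gives (8). If $|u|>3$, then $\omega\ge1$ and $|\Psi|+|\Phi|\le C^J\theta^{-2}$, which again gives (8).

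The function $\omega$ vanishes on $T$ and is at most $2/|\rho|$. It is the sum of a $(1/|\rho|)$-Lipschitz function of $\tau(x_0)$ and a $(1/|\rho|)$-Lipschitz function of $\tau(x_1)$. Using $\mu(T)\ge1-r$ and (5), its integrals under both $\mu$ and $\mu'$ are at most $Cr/|\rho|\le C\theta^3$. Integrating (8) and adding (7) proves the lemma. ∎

**Theorem 9** *There is $c_0=c_0(k)>0$ with the following property. Under $\mathcal R_k$, for every crowd and every $J$-admissible $Q$ with $J\le c_0\log n$, Algorithm 1 satisfies*
$$\mathbb E|\hat s-\bar s|\le\frac1n\sum_i|Q(\alpha_i)|+\frac{Cn^{-c}}{\bar\alpha}. \tag{9}$$
*Consequently, for $0<h\le1/2$ and $0<a\le1/2$,*
$$\operatorname{Err}(\mathcal R_k,\mathcal H_h)\le\frac C{h\log^2n},\qquad\operatorname{Err}(\mathcal R_k,\mathcal F_a)\le Cn^{-c\sqrt a}.$$

*Proof.* By Lemma 6 and Markov's inequality, $d(\hat P,P_\mu)\le\delta$ except with probability $Cn^{-1/24}/\bar\alpha$. Rounding the types to the grid changes $P_\mu$ by at most $2/n\le\delta$. On this event, the minimizer in Step 1 thus satisfies $d(P_\mu,P_{\mu'})\le3\delta$, and Lemma 8 applies. Since
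$$\bar s=x_0+\int\Psi\,d\mu+\int(s-x_0)Q(\alpha)\,d\mu,$$
the error is at most $C^J\theta+\int|Q|\,d\mu$. Choosing $c_0$ so that $C^J\le\theta^{-1/2}$ proves (9).

Now take $J=\lfloor c_0\log n\rfloor$, and let $T_J$ be the Chebyshev polynomial. For $\mathcal H_h$, use
$$Q(\alpha)=\frac{1-T_J(1-2\alpha)}{2J^2\alpha}.$$
At $\alpha=\sin^2t$, this equals $\sin^2(Jt)/(J^2\sin^2t)$. So $Q$ is admissible and $|Q(\alpha)|\le1/(J^2\alpha)$. Since $\bar\alpha\ge h$, the first bound follows.

For $\mathcal F_a$, use
$$Q(\alpha)=T_J\Big(\frac{1+a-2\alpha}{1-a}\Big)\Big/\,T_J\Big(\frac{1+a}{1-a}\Big).$$
This polynomial is admissible, and $|Q|\le2e^{-2J\sqrt a}$ on $[a,1]$. The second bound follows from (9) if $a\ge1/\log^2n$, and it is trivial otherwise. ∎

**Remark 10** *The estimator for $\mathcal H_h$ does not need to know $h$. The constants in Theorems 5 and 9 have not been optimized. The theorems describe rates and give no useful numerical guarantee for surveys as small as those in [3].*

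## 6. DESIGNING A BETTER SURVEY

The hard crowds of Section 4 exploit the fact that a yielding minority rarely hears its own opinions expressed. This suggests forming small closed groups, some of which will by chance consist of like-minded people. Such a group expresses an opinion close to its members' innate opinions, however small their conformity parameters are. Other people can then be compared with that opinion.

Put
$$\epsilon=2\Big(\frac{\log^2n}n\Big)^{1/(k+3)},\qquad \ell=\lceil\epsilon^{-2}\log n\rceil,\qquad m=\Big\lfloor\frac n{k+1+\ell}\Big\rfloor.$$

---
**Algorithm 2** PANELSURVEY

1. Using a uniformly random ordering of the crowd, form $m$ groups. Each group has a panel of $k+1$ people and $\ell$ listeners.
2. Each panelist listens to the other $k$ members of her panel. Each listener listens to the first $k$ panelists of her group. Anyone left over listens to $k$ members of the first panel and is ignored.
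3. At equilibrium, let $x_g$ be the average opinion of the first $k$ panelists of group $g$. Let $F_g$ be the fraction of that group's listeners with $Y_i\le x_g$.
4. Put $\hat q(u)=\min(\{x_g:F_g\ge u\}\cup\{1\})$, and output $\hat s=\int_0^1\hat q(u)\,du$.

---

**Theorem 11** *In* PANELSURVEY, *everyone listens to exactly $k$ others. For every crowd in $\mathcal A$, the error is at most $4\epsilon$ with probability at least $1-3/n$. Hence, over designs with exactly $k$ neighbors per person,*
$$c\,n^{-1/(k+1)}\ \le\ \inf_{\mathcal D}\operatorname{Err}(\mathcal D,\mathcal A)\ \le\ C\Big(\frac{\log^2n}n\Big)^{1/(k+3)}.$$

*Proof.* The lower bound is Theorem 5(c).

For the upper bound, sort the innate opinions as $s_{(1)}\le\dots\le s_{(n)}$, and let $F$ be their empirical distribution function. Put $q(u)=s_{(\lceil un\rceil)}$ for $0<u\le1$, and extend $q$ by 0 to the left and by 1 to the right. Then $\bar s=\int_0^1q$.

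For a listener in group $g$, equation (1) gives $Y_i-x_g=\alpha_i(s_i-x_g)$. Thus $Y_i\le x_g$ exactly when $s_i\le x_g$. The ordered panel determines $x_g$, and given the panel, its listeners are a uniform sample of the other $n-k-1$ people. Hoeffding's inequality for sampling without replacement gives
$$|F_g-F(x_g)|\le\epsilon+\frac{k+1}n\le2\epsilon$$
for all $g$, except with probability $2/n$.

Next fix a run of $\lceil\epsilon n\rceil$ consecutive individuals in the sorted order. There are at most $\epsilon n/2$ panelists in total. If we reveal the panels one at a time, each therefore lies inside the run with conditional probability at least $(\epsilon/2)^{k+1}$. Since $m\ge n\epsilon^2/(2\log n)$, the probability that none does is at most
$$\exp\big(-m(\epsilon/2)^{k+1}\big)\le n^{-2}.$$
So every such run contains a panel, except with probability $1/n$.

Assume that both events hold. If $F_g\ge u$, then $F(x_g)\ge u-2\epsilon$. Hence $\hat q(u)\ge q(u-2\epsilon)$.

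For $0<u\le1-4\epsilon$, take a panel inside the run that starts at rank $\lceil(u+2\epsilon)n\rceil$. The panel is closed, so $x_g$ is a convex combination of its members' innate opinions. Therefore $F(x_g)\ge u+2\epsilon$ and $x_g\le q(u+4\epsilon)$. It follows that $F_g\ge u$, and so $\hat q(u)\le q(u+4\epsilon)$. This inequality is trivial for $u>1-4\epsilon$.

We have shown that
$$q(u-2\epsilon)\le\hat q(u)\le q(u+4\epsilon)\qquad(0<u\le1). \tag{10}$$
Integrating gives $\bar s-2\epsilon\le\hat s\le\bar s+4\epsilon$. ∎

**Remark 12** *By (10), the same survey estimates every quantile of the innate opinions, including the median, with rank error at most $4\epsilon$. Its network is directed and disconnected, and some panelists are heard by many people. By Theorem 5(b), no design on connected undirected networks of bounded degree achieves a polynomial rate on $\mathcal A$.*

## 7. CONCLUSIONS

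With $k\ge2$ randomly assigned neighbors, a Friedkin–Johnsen crowd whose conformities have harmonic mean at least $h$ can be debiased without knowing those conformities. The cost is large: where a polynomial sample suffices with known conformities, small error $\epsilon$ now requires a crowd of size $\exp(\tilde\Theta(1/\sqrt{h\epsilon}))$ for $h\le1/2$. Closed panels restore a polynomial rate and need only positive conformities.

Two gaps remain. Theorems 5(a) and 9 differ by a factor $\log\log n$ on $\mathcal H_h$, and the best exponent over all designs is located only between $1/(k+3)$ and $1/(k+1)$. Our upper bounds also assume exact equilibrium opinions. It would be useful to know how much of the advantage of panels survives when answers are rounded or noisy.
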